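# Sharp Area Bounds for the Barrier of Equal-Speed Reach-Avoid Differential Games and for Convex Surfaces in the Poincaré Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the size of the barrier when any number of pursuers guard a plane in three-dimensional space against one equally fast evader, with point capture. If the pursuers' projections onto the plane are not collinear, the barrier is a net of spherical pieces. We prove that its area is less than twice the area of its projection plus the area of the vertical wall under its rim, and that this bound is sharp for every rim. For pursuers starting in a unit disk of the plane, the supremum of the area is $3\sqrt3+3\pi/4$, approached by filling a regular hexagon with an Apollonian packing. The area bound extends to higher dimensions and to a spherical game space. As a consequence, a hyperbolically convex surface in the three-dimensional Poincaré ball has Euclidean area less than $8\pi$. This is the optimal constant conjectured by Luo and Wu, who proved the bound $16\pi$.

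## I. INTRODUCTION

In a reach-avoid differential game, an evader tries to enter a goal region that a team of pursuers defends. The game of kind is solved by the barrier, which separates the initial positions won by the two sides [1].

Yan, Shi and Zhong [2] constructed the barrier for equal-speed players and a planar target in $\mathbb R^3$. Garcia et al. [3] studied optimal strategies for protecting a plane, and faster heterogeneous pursuers were treated in [4]. More recently, Zhao and Ji [5] characterized the winner through dominance regions in every dimension, and Ivanov and Koshkin [6] studied pursuers that act in discrete time. These works decide the game from given initial positions.

The authors of [2] observed that many pursuers span a net made of pieces of spheres, and suggested placing the pursuers so as to maximize its area. This raises a prior question, which does not seem to have been asked: *how large can the net be?* Added pursuers lower the net but also wrinkle it. It is therefore not evident that the area stays bounded as a team grows inside a fixed region.

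The question leads to hyperbolic geometry, because the region above the net is convex in the upper half-space model. The links between weighted Delaunay subdivisions, convex liftings and hyperbolic polyhedra are well known [7], [8]. Less is known about the *Euclidean* size of hyperbolically convex sets. Brown Flinn [9] proved the sharp perimeter bound $\pi^2$ in the Poincaré disk. In the three-dimensional ball, Luo and Wu [10, Theorem 4.1] proved the area bound $16\pi$ as a step in their work on the Koebe conjecture. They showed that the constant cannot be below $8\pi$ and conjectured that $8\pi$ is correct. Their argument bounds the area of a $k$-dimensional convex hypersurface by $2^k$ times that of the unit sphere.

This paper makes four contributions. First, a sharp bound on the area of the barrier is proved for any number of pursuers at any heights. Second, for pursuers starting on the target plane, an exact area formula and two-sided bounds are obtained. Third, for such pursuers in a disk, the supremum of the area is found, with bounds on how closely $n$ pursuers approach it. Fourth, the conjecture of Luo and Wu is proved, and for every $k\ge2$ the factor $2^k$ is replaced by the optimal one, which is asymptotic to $\sqrt{\pi k/2}$.

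Section II formulates the problems, and Section III describes the barrier as a graph. Section IV contains the area bounds, and Section V concludes.

## II. PROBLEM DESCRIPTION

### A. Reach-Avoid Games with Equal-Speed Players

Write points of $\mathbb R^3$ as $(x,z)$ with $x\in\mathbb R^2$, and let
$$\mathcal T=\{z=0\},\qquad \Omega_{\rm play}=\{z>0\},\qquad \Omega_{\rm goal}=\{z<0\}.$$
The target plane $\mathcal T$ is identified with $\mathbb R^2$. Pursuers $P_1,\dots,P_n$ start at distinct points $p_i=(x_i,z_i)$, and the evader $E$ starts at another point $e\in\Omega_{\rm play}$. All players have simple motion with unit speed, and strategies are non-anticipative. Capture means coincidence of positions. The evader wins if it enters $\Omega_{\rm goal}$ uncaptured, and loses otherwise.

A pursuer starting on $\mathcal T$ is called a *ground pursuer*. The polygon $S=\operatorname{conv}\{x_1,\dots,x_n\}$ is the *footprint*, and it is always assumed to have nonempty interior. We write $|\cdot|$ for the norm of a vector and for the measure of a set.

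### B. Problems

Let $\mathcal B$ be the barrier for fixed initial positions of the pursuers, and let $A$ be its area.

**Problem 1 (Size of the net).** What is the best upper bound on $A$ that does not depend on the number of pursuers?

**Problem 2 (Placement).** How large a barrier can be spanned by ground pursuers starting in a given disk?

## III. PRELIMINARIES

### A. Evasion Space

The evasion space is the open convex set
$$\mathscr E=\{w\in\mathbb R^3:\ |w-e|<|w-p_i|\ \text{ for all } i\}.$$
We recall the standard criterion [2], [5]. If $\mathscr E$ meets $\mathcal T$, it also meets $\Omega_{\rm goal}$, and $E$ wins along a segment. Otherwise, let each pursuer follow the mirror image of $E$ in their initial bisecting plane. Then $E$ is captured if it reaches $\partial\mathscr E$, so it loses.

As in [2], the barrier consists of those $e$ for which $\mathscr E$ misses $\mathcal T$ but its closure meets $\mathcal T$. The finitely many points $p_i$ do not affect areas and are ignored in descriptions of $\mathcal B$.

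Thus $E$ wins exactly when $e$ lies in an open ball centered on $\mathcal T$ that contains no pursuer. The upper halves of these balls are hyperbolic half-spaces. Hence the set of positions from which $E$ loses is hyperbolically convex.

### B. The Barrier as a Graph

For $x\in S$, define $h(x)\ge0$ by
$$h(x)^2=\min\Big\{\sum_i\lambda_i\big(|x_i-x|^2+z_i^2\big):\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ix_i=x\Big\}.\tag{1}$$
The zeros of $h$ are the positions of the ground pursuers. Its values on $\partial S$ depend only on the pursuers with $x_i\in\partial S$. The next lemma restates the barrier of [2] through the usual convex lifting [7].

**Lemma 1 (Cells).** The function $h$ is continuous, and $\mathcal B=\{(x,h(x)):x\in S,\ h(x)>0\}$. Moreover:

(a) The footprint is subdivided into finitely many convex polygons, called cells, whose vertices are among the $x_i$. On each cell, $h=\sqrt{R^2-|x-c|^2}$ for some $c\in\mathcal T$ and $R>0$.

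(b) Suppose that two cells with centers $c,c'$ share an edge, and let $\nu$ be its unit normal pointing into the second cell. Then $c'-c$ is a positive multiple of $\nu$.

(c) Suppose that an open ball with center $c\in\mathcal T$ and radius $R$ contains no pursuer. Then $h=\sqrt{R^2-|x-c|^2}$ on the convex hull of the projections of the pursuers lying on its boundary.

*Proof.* Put $\varphi(x)=h(x)^2+|x|^2$. This is the minimum of $\sum\lambda_i|p_i|^2$ under the constraints in (1). Its graph is the lower boundary of the convex hull of the points $(x_i,|p_i|^2)$, so $\varphi$ is continuous, convex and piecewise affine. Writing each maximal affine piece as $2c\cdot x+R^2-|c|^2$ gives (a), and convexity gives (b). Under the hypothesis of (c), we have $|p_i|^2\ge2c\cdot x_i+R^2-|c|^2$, with equality for pursuers on the sphere. This gives (c).

For $e=(x,z)$ and $q\in\mathcal T$,
$$|q-e|^2-\min_i|q-p_i|^2=|x|^2+z^2-g(q),\qquad g(q)=\min_i\big(|p_i|^2+2q\cdot(x-x_i)\big).$$
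By linear programming duality, $g$ has maximum $\varphi(x)$ if $x\in S$, and is unbounded above otherwise. Hence $\mathscr E$ misses $\mathcal T$ exactly when $x\in S$ and $z\ge h(x)$. In that case its closure meets $\mathcal T$ exactly when $z=h(x)$. ∎

**Lemma 2 (Inscribed polygons).** Let a polygon be inscribed in a circle of radius $R$, with its sides cutting off arcs of angles $2\gamma_1,\dots,2\gamma_N$. The part of the hemisphere above the polygon has area
$$\pi R^2\Big(2-\sum_j(1-\cos\gamma_j)\Big).$$
For a triangle with inradius $r$, this equals $\pi Rr$. For a regular $N$-gon, it is at least $2\pi R^2-\pi^3R^2/(2N)$.

*Proof.* Side $j$ removes half of a spherical cap of height $R(1-\cos\gamma_j)$. By Archimedes' formula, the removed area is $\pi R^2(1-\cos\gamma_j)$. For a triangle, the $\gamma_j$ are its angles and $\sum\cos\gamma_j=1+r/R$. For a regular polygon, use $1-\cos\gamma\le\gamma^2/2$. ∎

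## IV. AREA OF THE BARRIER

### A. Multiple Pursuers at Arbitrary Heights

A hemisphere has twice the area of its projection, but a small piece of it can be arbitrarily steep. We therefore write the excess over the factor two as a divergence, in such a way that every crease of the net contributes with the same sign.

**Theorem 1 (Sharp area bound).** For any number of pursuers with noncollinear projections,
$$A<2|S|+\int_{\partial S}h\,ds.\tag{2}$$
Conversely, for every such placement and every $\varepsilon>0$, finitely many ground pursuers can be added in the interior of $S$ so that the two sides of (2) differ by less than $\varepsilon$. The addition does not change the right side.

*Proof.* On a cell with center $c$ and radius $R$, we have $\nabla h=(c-x)/h$, and the area element of $\mathcal B$ is $(R/h)\,dx$. Define
$$U=\frac{c-x}{R+h}=F(\nabla h),\qquad F(\xi)=\frac{\xi}{1+\sqrt{1+|\xi|^2}}.$$
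The field $F$ is radial, and its length increases strictly from $0$ toward $1$. Hence $|F|<1$, and $F$ is the gradient of a strictly convex function. In particular,
$$\big(F(\xi')-F(\xi)\big)\cdot(\xi'-\xi)>0\qquad(\xi'\ne\xi).\tag{3}$$
Put $\rho=|x-c|$. Since $\rho^2=(R-h)(R+h)$ and $dh/d\rho=-\rho/h$,
$$\operatorname{div}(hU)=-\frac1\rho\frac{d}{d\rho}\big(h(R-h)\big)=\frac Rh-2.$$

Apply the divergence theorem on each cell and add the results. The finitely many zeros of $h$ can be cut out by shrinking disks, because $hU$ is bounded. We obtain
$$2|S|+\int_{\partial S}h\,ds-A=\int_{\partial S}h\,(1-U\cdot\nu)\,ds+\sum_{\text{interior edges}}\int h\,(U'-U)\cdot\nu\,ds.\tag{4}$$
On $\partial S$, the normal $\nu$ points outward. On an interior edge, it points from the cell of $U$ into the cell of $U'$.

The first term on the right is positive because $|U|<1$ wherever $h>0$. By Lemma 1(b), $\nabla h$ jumps across an interior edge by a positive multiple of $\nu$. The other terms are therefore positive by (3). This proves (2).

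For the converse, we add pursuers in two groups.

*Disks.* By Vitali's covering theorem, there are finitely many disjoint closed disks in the interior of $S$ that contain no $x_i$ and have total area as close to $|S|$ as desired. Place $N$ equally spaced ground pursuers on each boundary circle. By Lemma 1(c) and Lemma 2, the area of the barrier over the inscribed polygons tends to twice the total area of the disks as $N\to\infty$.

*Collar.* Let $S_\eta$ be the set of points of $S$ at distance at least $\eta$ from $\partial S$, where $\eta$ is so small that $S_\eta$ contains the disks. Place ground pursuers at the vertices and along the sides of $S_\eta$, with gaps at most $\eta$. They lie outside the open balls used above. By (1), $h\le\eta$ on $\partial S_\eta$.

Sweep each side of $S_\eta$ outward through the distance $\eta$. This gives rectangles with disjoint interiors, whose outer sides cover $\partial S$ except for length $O(\eta)$. On each rectangle, the area element is at least $|\partial_\nu h|\,dx$. Integrating in the normal direction shows that the area over the collar is at least
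$$\int_{\partial S}h\,ds-O(\eta),\tag{5}$$
with a constant depending only on $S$ and $h|_{\partial S}$. Adding the two contributions proves the converse. ∎

By (1), $h$ is uniformly bounded when the pursuers start in a fixed bounded region. Theorem 1 then bounds $A$ independently of $n$.

### B. Pursuers Starting on the Target Plane

Now let all pursuers be ground pursuers. Since $h(x_i)=0$, each cell is inscribed in its circle $|x-c|=R$, and every pursuer is a vertex. Cutting the cells along diagonals gives a Delaunay triangulation. Denote the circumradius and inradius of a triangle $\Delta$ by $R_\Delta$ and $r_\Delta$. Let $\ell_1,\ell_2,\dots$ be the lengths of the boundary edges, and let $L$ be their sum.

**Theorem 2 (Ground pursuers).** For $n$ noncollinear ground pursuers, $A=\pi\sum_\Delta R_\Delta r_\Delta$, and
$$\frac{2\pi}{3\sqrt3}\,|S|\ \le\ A\ \le\ 2|S|+\frac\pi8\sum_j\ell_j^2-\frac{\pi L^2}{24(n-1)}.\tag{6}$$
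The left inequality is an equality exactly when all the triangles are equilateral.

*Proof.* The formula follows from Lemma 2. The area of $\Delta$ is $r_\Delta$ times its semiperimeter. The semiperimeter is at most $\frac{3\sqrt3}2R_\Delta$, with equality only for an equilateral triangle. This proves the statements about the left inequality.

Over an edge of length $a$, the graph of $h$ is a semicircle of diameter $a$. Thus
$$\int h\,ds=\frac{\pi a^2}8,\qquad \int h^2\,ds=\frac{a^3}6.$$
It remains to bound the right side of (4) from below. The added diagonals may be included in that sum, since they contribute zero.

Fix an edge of length $a$, and put $w=2h/a\in[0,1]$ along it. Let $\alpha,\alpha'$ be the angles opposite to it in the adjacent triangles, with $\alpha'=0$ for a boundary edge. For the first triangle and its outward normal $\nu$,
$$(c-x)\cdot\nu=-\frac a2\cot\alpha,\qquad R=\frac a{2\sin\alpha},\qquad U\cdot\nu=u(\alpha):=\frac{-\cos\alpha}{1+w\sin\alpha}.$$
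Similarly $U'\cdot\nu=u(\pi-\alpha')$ on an interior edge, while $u(\pi)=1$. For both kinds of edge, the integrand in (4) is therefore $h\,(u(\pi-\alpha')-u(\alpha))$.

Put $\beta=\pi-\alpha-\alpha'$. On an interior edge, Lemma 1(b) gives $\cot\alpha+\cot\alpha'\ge0$, so $\beta\ge0$ in all cases. For $0\le t\le\pi$,
$$u'(t)=\frac{\sin t+w}{(1+w\sin t)^2}\ge\frac w{1+w\sin t}\ge\frac w2.$$
Hence the edge contributes at least $(\beta/a)\int h^2\,ds=\beta a^2/6$.

Write $\beta$ as the sum of $\pi/2-\alpha$ over the adjacent triangles, plus $\pi/2$ for a boundary edge. By Euler's formula, the numbers of triangles and boundary edges add up to $2n-2$. Therefore $\sum\beta=\pi(n-1)$.

Each side of a triangle is at most its semiperimeter, so $\sum a(\pi/2-\alpha)\ge0$ within each triangle. Therefore $\sum\beta a\ge\pi L/2$. The Cauchy–Schwarz inequality now gives
$$\frac16\sum\beta a^2\ge\frac{(\sum\beta a)^2}{6\sum\beta}\ge\frac{\pi L^2}{24(n-1)}.\qquad∎$$

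### C. Pursuer Placement in a Disk

Let $A_n$ be the supremum of $A$ over noncollinear placements of at most $n$ ground pursuers in the closed unit disk. Placing them all on the boundary circle gives area less than $2\pi\approx6.28$. A large team can do better.

We use two classical facts about the Apollonian packing of a curvilinear triangle bounded by three mutually tangent circles. Its disks exhaust the area of the triangle [11], and their radii satisfy $\sum r^t<\infty$ for every $t>1.32$ [12]. A Möbius transformation shows that both facts also hold for a bounded triangle with one straight side.

**Theorem 3 (Largest net over a disk).** Let $A_*=3\sqrt3+3\pi/4\approx7.552$. There is a constant $K$ such that, for all $n\ge3$,
$$\frac{\pi}{6n}\le A_*-A_n\le\frac K{\sqrt n}.$$

*Proof.* For a convex polygon $S$ with vertices $v_i$ in counterclockwise order, put
$$J(S)=2|S|+\frac\pi8\sum_i|v_{i+1}-v_i|^2.$$

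*Step 1: $J\le A_*$ for polygons in the disk.* Fix $N\ge3$. The convex polygons in the disk with at most $N$ vertices form a compact family if points and two-sided segments are allowed. On this family $J$ is upper semicontinuous, because merging collinear sides increases the sum of squares. A maximizer therefore exists. It is nondegenerate, since segments give $J\le\pi$ and the inscribed equilateral triangle gives more.

As a function of one vertex, $2|S|=\sum\det(v_i,v_{i+1})$ is affine, so $J$ is strictly convex. Hence all $M\ge3$ vertices of the maximizer lie on the unit circle. If $t_1,\dots,t_M\in(0,2\pi)$ are the central angles of its sides, then
$$J=\sum_i\psi(t_i),\qquad\psi(t)=\sin t+\frac\pi4(1-\cos t),\qquad\sum_it_i=2\pi.$$

At the maximizer, all $\psi'(t_i)$ are equal. Since $(\psi')^2+(\psi'')^2$ is constant, $\psi''(t_i)=\pm\kappa$ for some $\kappa\ge0$. The pair $(\psi'(t),\psi''(t))$ determines $t$ modulo $2\pi$. Thus, if the angles are not all equal, then $\kappa>0$ and some $\psi''(t_i)$ equals $+\kappa$. Increase that angle by $\epsilon$ and decrease each of the others by $\epsilon/(M-1)$. The second derivative of $J$ at $\epsilon=0$ is at least $\kappa-\kappa/(M-1)>0$, a contradiction.

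The maximizer is therefore regular, and $J=2\pi\psi(t)/t$ with $t=2\pi/M$. The derivative of $\psi(t)/t$ has the sign of $\chi=t\psi'-\psi$. Since $\chi(0)=0$ and $\chi'=t\psi''$, the function $\chi$ first increases and then decreases on $[0,\pi]$. Direct evaluation gives
$$\chi(2\pi/7)=0.033\ldots>0,\qquad\chi(\pi/3)=-0.022\ldots<0.$$
So the best regular polygon has six or seven sides. The heptagon gives $7.542\ldots$, and the hexagon gives $A_*=7.552\ldots$.

*Step 2: the left inequality.* By (6), $A\le J(S)-\pi L^2/(24n)$. If $L\ge2$, Step 1 gives $A\le A_*-\pi/(6n)$. If $L<2$, the isoperimetric inequality gives $A\le L^2/(2\pi)+\pi L^2/16<2$, which is stronger.

*Step 3: the right inequality.* Let $H$ be the inscribed regular hexagon. Take its inscribed disk and, in each corner, the infinite chain of disks tangent to both sides and to the preceding disk. The remaining curvilinear triangles are similar. There are twelve of each size, and the sizes decrease geometrically. Filling them with Apollonian packings gives a packing of $H$ with full area and $\sum r^{4/3}<\infty$.

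For small $\eta$, scale this packing into the inner hexagon $H_\eta$. Place pursuers at the vertices of $H$, and place $O(1/\eta)$ pursuers along $\partial H_\eta$ as in the collar construction. On every circle of radius $r\ge\eta$, place $\lceil3r/\eta\rceil$ equally spaced pursuers, counting coincident positions once. The number of pursuers is at most
$$O(1/\eta)+4\sum_{r\ge\eta}\frac r\eta\le O(1/\eta)+4\sum\Big(\frac r\eta\Big)^{4/3}=O(\eta^{-4/3}).$$
By Lemma 1(c), Lemma 2 and (5),
$$J(H)-A\le O(\eta)+2\pi\sum_{r<\eta}r^2+\frac{\pi^3}6\sum_{r\ge\eta}r\eta=O(\eta^{2/3}),$$
where we used $r\min(r,\eta)\le r^{4/3}\eta^{2/3}$. Take $\eta$ to be a suitable constant times $n^{-3/4}$, and enlarge $K$ to cover small $n$. ∎

### D. Extensions to Higher Dimensions and a Spherical Game Space

Let the target have dimension $k\ge2$, and let area mean $k$-dimensional measure. Denote the unit $k$-sphere and the unit $k$-ball by $\mathbb S^k$ and $\mathbb B^k$. The ratio of the area of a hemisphere to that of its base is
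$$C_k=\frac{|\mathbb S^k|}{2|\mathbb B^k|}=k\int_0^{\pi/2}\sin^{k-1}t\,dt.$$
Thus $C_2=2$, $C_3=3\pi/4$, and $C_k\sim\sqrt{\pi k/2}$. We first construct the analogue of the field $F$.

**Lemma 3 (Radial field).** There is a smooth, strictly increasing function $f:[0,\pi/2)\to[0,1)$ with $f(0)=0$ and
$$f\tan\theta-f'-(k-1)f\cot\theta=\sec\theta-C_k\qquad(0<\theta<\pi/2).\tag{7}$$
The field $F(\xi)=f(\arctan|\xi|)\,\xi/|\xi|$ extends smoothly to $\mathbb R^k$ and satisfies (3).

*Proof.* For $s>-1$, let
$$\mu(s)=\int_0^\infty(\cosh t+s\sinh t)^{-k}\,dt.$$
This function is smooth, strictly decreasing and convex, with $\mu'(0)=-1$. Writing $\cos\theta=\tanh a$ and substituting $\cos\tau=\tanh t$ gives
$$\sin^k\theta\;\mu(\cos\theta)=\int_a^\infty\cosh^{-k}t\,dt=\int_0^\theta\sin^{k-1}\tau\,d\tau.$$
In particular, $k\mu(0)=C_k$. Define
$$f(\theta)=\sin\theta\cdot\frac{\mu(0)-\mu(\cos\theta)}{\cos\theta}.$$
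By convexity, the quotient lies in $(0,1]$ and is nondecreasing in $\theta$. So $f$ is strictly increasing, with values in $[0,1)$. Moreover,
$$f(\theta)\cos\theta\sin^{k-1}\theta=\frac{C_k}k\sin^k\theta-\int_0^\theta\sin^{k-1}\tau\,d\tau.$$
Differentiating and dividing by $-\cos\theta\sin^{k-1}\theta$ yields (7).

Finally, $F(\xi)=\big(\mu(0)-\mu((1+|\xi|^2)^{-1/2})\big)\xi$ is smooth. Its length increases strictly with $|\xi|$, so (3) holds as before. ∎

**Theorem 4 (Higher dimensions).** Consider the game in $\mathbb R^{k+1}$, $k\ge2$, with a hyperplane as the target and a $k$-dimensional footprint $S$. Then
$$A<C_k|S|+\int_{\partial S}h,$$
and this bound is sharp in the sense of Theorem 1.

*Proof.* Lemma 1 holds with the same proof, with polytopes as cells. On a cell, write $\rho=|x-c|=R\sin\theta$ and $h=R\cos\theta$. The area element is $\sec\theta\,dx$, and
$$\frac{dh}{d\rho}=-\tan\theta,\qquad\frac{d\theta}{d\rho}=\frac1h,\qquad\frac h\rho=\cot\theta.$$
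By (7),
$$\operatorname{div}\big(hF(\nabla h)\big)=-\frac{d(hf)}{d\rho}-\frac{k-1}\rho\,hf=\sec\theta-C_k.$$
Hence (4) holds with $U=F(\nabla h)$ and with $C_k$ in place of $2$. Its right side is again positive.

For sharpness, repeat the construction of Theorem 1. Use balls in place of disks, and inscribed polytopes that exhaust them in place of regular polygons. For the collar, put pursuers at the vertices of a triangulation of $\partial S_\eta$ of mesh at most $\eta$, and integrate over right prisms on the facets of $S_\eta$. ∎

The rim term disappears when the target is closed. Let the players move with equal speed on
$$\mathbb S^{k+1}=\{(y,z)\in\mathbb R^{k+1}\times\mathbb R:\ |y|^2+z^2=1\},$$
with play region $z>0$ and the equator $\mathbb S^k$ as the target. The evasion space is an intersection of open hemispheres, and reflections in great spheres are isometries. So the criterion of Section III-A still applies.

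Let the pursuers start at $(y_i,z_i)$. An evader at $(y,z)$ loses exactly when $q\cdot y\le\max_iq\cdot y_i$ for all $q\in\mathbb S^k$, that is, when $y$ lies in $Q=\operatorname{conv}\{y_i\}$. The barrier is therefore
$$\Sigma(Q)=\Big\{\big(y,\sqrt{1-|y|^2}\big):\ y\in\partial Q,\ |y|<1\Big\}.$$
We define $\Sigma(Q)$ by the same formula for any convex body $Q$, meaning a compact convex set with nonempty interior, in the closed unit ball. Its area is denoted by $\sigma(Q)$.

**Theorem 5 (Spherical game space).** For $k\ge2$ and every convex body $Q$ in the closed unit ball of $\mathbb R^{k+1}$,
$$\sigma(Q)\le C_k|\mathbb S^k|.$$
The constant is optimal, even among polytopes.

*Proof. Step 1: approximation.* With $\nu$ the outer unit normal of $Q$ and $dy$ the surface measure on $\partial Q$,
$$\sigma(Q)=\int_{\partial Q\cap\{|y|<1\}}\sqrt{\frac{1-(y\cdot\nu)^2}{1-|y|^2}}\;dy.$$
Let convex bodies $Q_m$ in the ball converge to $Q$ in the Hausdorff metric. Parametrize their boundaries by rays from an interior point of $Q$. The boundary points converge along every ray. The normals and the Jacobians converge along almost every ray. Fatou's lemma gives
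$$\sigma(Q)\le\liminf_m\sigma(Q_m).\tag{8}$$

*Step 2: bodies containing the origin.* By (8), we may assume that $Q$ is a polytope in the open ball with $0$ in its interior. Write its facet inequalities as $y\cdot c_j\le\cos\alpha_j$, where $c_j\in\mathbb S^k$ and $0<\alpha_j<\pi/2$. Then
$$\Sigma(Q)=\{(x\cos h(x),\sin h(x)):x\in\mathbb S^k\},\qquad\sec h(x)=\max_j\frac{x\cdot c_j}{\cos\alpha_j},$$
with $0<h<\pi/2$. The radial projections of the facets divide $\mathbb S^k$ into cells. Taking gradients on $\mathbb S^k$, put
$$\xi=\frac{\nabla h}{\cos h},\qquad\tan\theta=|\xi|,\qquad V=(\sin h)\,F(\xi),$$
where $F$ acts in each tangent space. In the coordinates $(x,h)$, the metric of the hemisphere is $dh^2+\cos^2h\,|dx|^2$. Thus
$$\sigma(Q)=\int_{\mathbb S^k}\cos^kh\,\sec\theta\,dx.$$

On cell $j$, let $\rho$ be the spherical distance to $c_j$, so that $\cos h\cos\rho=\cos\alpha_j$. Differentiation gives
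$$\tan\rho=\sin h\,\tan\theta,\qquad\frac{d(\sin h)}{d\rho}=-\cos^2h\,\tan\theta.$$
Differentiating the first of these identities gives $d\theta/d\rho=1/\sin h$. Since $V=-(\sin h)f(\theta)\nabla\rho$ and $\operatorname{div}\nabla\rho=(k-1)\cot\rho$, equation (7) yields
$$\begin{aligned}\operatorname{div}V&=\cos^2h\;f\tan\theta-f'-(k-1)f\cot\theta\\&=\big(1-f\sin\theta\,\sin^2h\big)\sec\theta-C_k\\&\ge\cos^kh\,\sec\theta-C_k.\end{aligned}\tag{9}$$
The last line uses $f\sin\theta\le1$ and $k\ge2$.

The function $\sec h$ is a maximum of linear functions. Across a common face of two cells, its gradient $(\tan h)\,\xi$ therefore jumps by a positive multiple of the unit normal $\nu$ pointing into the second cell. By (3), $(V'-V)\cdot\nu\ge0$ there. The divergence theorem shows that the integrals of $\operatorname{div}V$ over the cells have a nonpositive sum. Integrating (9) proves the bound.

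*Step 3: bodies not containing the origin.* By (8), we may assume that $Q$ is a polytope in the open ball. Let $Q_0=\operatorname{conv}(Q\cup\{0\})$. Then $Q$ is obtained from $Q_0$ by intersecting successively with those facet half-spaces of $Q$ that exclude $0$. Each has the form $y\cdot c\ge\cos\alpha$, with $|c|=1$ and $0<\alpha<\pi/2$, and $Q_0\subset\{y\cdot c\ge0\}$. We show that no such cut increases $\sigma$.

Let $D$ be the lift to the upper hemisphere of the part removed by one cut. Let $\delta$ be the distance to $(c,0)$ in $\mathbb S^{k+1}$, so that $\cos\delta=y\cdot c$. On $D$ we have $\alpha\le\delta\le\pi/2$, and hence
$$\operatorname{div}\nabla\delta=k\cot\delta\ge0.$$
The outward flux of the unit field $\nabla\delta$ from $D$ through the lifted new facet is minus the area of that lift. Its flux through the rest of $\partial D$ is at most the area removed. So the added area is at most the removed area. Therefore $\sigma(Q)\le\sigma(Q_0)$, and Step 2 applies to $Q_0$.

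*Step 4: optimality.* We follow the example given in [10] for $k=2$. By Vitali's theorem, choose finitely many disjoint closed caps of $\mathbb S^k$, with centers $c_j$ and radii $\alpha_j\le\varepsilon$, that leave area at most $\varepsilon$ uncovered. Let $Q$ be the part of the closed ball where $y\cdot c_j\le\cos\alpha_j$ for all $j$.

Then $\Sigma(Q)$ consists of hemispheres of radii $\sin\alpha_j$. As $\varepsilon\to0$, each has $C_k+o(1)$ times the area of its cap, uniformly in $j$. Hence $\sigma(Q)\to C_k|\mathbb S^k|$. By (8), polytopes approach this value as well. ∎

**Corollary 1 (The Luo–Wu conjecture).** Let $X$ be a hyperbolically convex set in the Poincaré ball of dimension $k+1\ge3$. The boundary of $X$ in the open ball has Euclidean area less than $C_k|\mathbb S^k|$, and this constant is optimal. In dimension three, it equals $8\pi$.

*Proof.* Let $Q$ be the closure of the image of $X$ in the Klein model, which is convex in the Euclidean sense. If $Q$ has interior, then $\partial X$ is the image of $\Sigma(Q)$ under the stereographic projection $(y,z)\mapsto y/(1+z)$. This map multiplies lengths by $1/(1+z)<1$, so Theorem 5 gives the bound.

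If $Q$ has no interior, then $X$ lies in a hyperbolic hyperplane. The lift of that hyperplane has area at most $|\mathbb S^k|/2$, so the bound holds even if both sides are counted.

In the examples of Step 4, $z\le\varepsilon$ on $\Sigma(Q)$. The scaling factor tends to one, which proves optimality. ∎

## V. CONCLUSION

The area of the barrier spanned by equal-speed pursuers guarding a hyperplane has been bounded sharply in terms of its footprint and its rim. In three dimensions, for pursuers starting on the target plane, nets of equilateral triangles have the least area per unit footprint, while circle packings approach the upper bound. For such pursuers in a unit disk, the supremum is $3\sqrt3+3\pi/4$, and no finite team attains it. The spherical version of the game gives the optimal Euclidean area bound for convex hypersurfaces in the Poincaré ball in every dimension at least three.

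The best placement for a prescribed $n$ has not been determined here. The exact order of $A_*-A_n$, which lies between $n^{-1}$ and $n^{-1/2}$, also remains open.
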